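# Uniformly Stable Nash Equilibria can have Vanishing Basins of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** So and Ma (2025) show that incremental smoothed best-response dynamics converge locally near a locally uniformly stable mixed Nash equilibrium. We study how local this guarantee is as the smoothing $\beta$ tends to zero. For every $\varepsilon>0$, we construct a four-player game that is uniformly stable everywhere and has a unique Nash equilibrium, yet the dynamics fail to approach it from a $1-\varepsilon$ fraction of initial strategies. These include strategies arbitrarily close to the equilibrium. The failure occurs for every regularizer, once the smoothing and the learning rate are small enough. We then bound the radius of the basin of attraction. In uniformly stable polymatrix games with $d$ degrees of freedom, it is at least of order $\beta^{d+1}$ near a fully mixed equilibrium, for standard regularizers and learning rates. For each $d\ge6$, we give such a game, with a continuum of equilibria, where the radius under logit responses is at most $\beta^{d-5}$.

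**Keywords:** learning in games, uniform stability, smoothed best-response, basin of attraction, lower bounds

## 1 Introduction

A mixed Nash equilibrium predicts behavior only if players can find it, and uncoupled players cannot always do so (Hart and Mas-Colell, 2003). So and Ma (2025) propose *uniform stability* as a criterion for when they can. It requires the game Jacobian to have purely imaginary spectrum, however each player preconditions their own gradient. They prove that a locally uniformly stable mixed equilibrium is locally Pareto optimal, in the weak sense and up to strategic equivalence. They also prove that it can be learned by incremental smoothed best-response dynamics.

These dynamics have a smoothing parameter $\beta$ and a learning rate $\eta$. Their fixed point $\mathbf x^\beta$ is an $O(\beta)$-approximate equilibrium. When $\eta$ is a small multiple of $\beta^2$, it attracts all strategies within some radius $r_\beta$. Tuning $\beta$ to the horizon $T$ gives a rate of about $T^{-1/2}$, provided the players start within $r_\beta$ of $\mathbf x^\beta$. This leads to our question:

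> *How close to a uniformly stable equilibrium must the players start, if they are to learn it to a given accuracy?*

There are reasons to hope that they may start anywhere. This is true in zero-sum games. Moreover, if a game is uniformly stable everywhere, the Jacobian of the continuous-time dynamics has all its eigenvalues on the line $\operatorname{Re}s=-1$, at every point and for every $\beta$. We show that the players may nevertheless have to start much closer to the equilibrium than the accuracy they are trying to reach.

### 1.1 Main results

The first result rules out a basin of attraction that is independent of $\beta$.

**Theorem 1.** *For every $\varepsilon>0$, there is a polymatrix game with four players and two actions each such that:*

*(a) The game is uniformly stable at every joint strategy. It has a unique Nash equilibrium $\mathbf x^*$, which is fully mixed and in which players 1 and 2 mix evenly.*

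*(b) There is an open cone $V$ with apex $\mathbf x^*$, covering at least a $1-\varepsilon$ fraction of the strategy space, on which learning fails. For any initial strategy in $V$, any regularizers, and all sufficiently small $\beta$ and $\eta$, players 1 and 2 give their first action probability below $\varepsilon$ from some round onward.*

*(c) In (b), it suffices that $\max\{\beta,\eta\}\le c\,\|\mathbf x(0)-\mathbf x^*\|$, where $c>0$ depends on the game, the regularizers, and the direction of $\mathbf x(0)-\mathbf x^*$.*

The proof also covers fictitious play with a heavy prior, and time-varying parameters that stay small and satisfy $\sum_t\eta_t=\infty$. Four players are necessary for such an example (Proposition 2).

Theorem 1 is consistent with Theorem 3 of So and Ma, where the radius may depend on $\beta$. It shows that their $T^{-1/2}$ rate cannot be extended to a neighborhood that is independent of $T$.

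The second result quantifies the loss. Let $r(\beta,\eta)$ be the radius of the largest ball around $\mathbf x^\beta$ from which the dynamics converge to $\mathbf x^\beta$. Let $d$ be the dimension of the joint strategy space. We call a regularizer *standard* if it is steep, strongly convex, and smooth in the interior, as the entropy regularizer is.

**Theorem 2.** *(a) Let $\mathbf x^*$ be a fully mixed, locally uniformly stable equilibrium. Fix standard regularizers and suppose that $\mathbf x^\beta\to\mathbf x^*$. There is $c>0$ such that for all $\beta\le c$ and $\eta\le c\beta^2$,*
$$r(\beta,\eta)\ge c\beta^{2d},\qquad\text{and}\qquad r(\beta,\eta)\ge c\beta^{d+1}\ \text{ if the game is polymatrix.}$$

*(b) For every $d\ge6$, there is a polymatrix game with $d$ two-action players that satisfies these hypotheses with entropy regularizers, and in which*
$$r(\beta,\eta)\le\beta^{d-5}$$
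*for all sufficiently small $\beta$ and $\eta$. This game has a continuum of Nash equilibria.*

So the worst-case exponent for polymatrix games is $d$, up to an additive constant. Theorem 3 of So and Ma assumes a unique equilibrium, while their Theorem 4 assumes $\mathbf x^\beta\to\mathbf x^*$, as we do. For even $d$, we can also make the equilibrium in (b) unique, if a small payoff perturbation may depend on $\beta$ and $\eta$ (Remark C.1).

### 1.2 Related work

The closest work is So and Ma (2025). Their radius is defined through a Lyapunov norm that depends on $\beta$, and they bound its condition number by $\beta^{-O(d)}$. They give no upper bound on the basin.

Attracting cycles of best-response learning go back to Shapley (1964) and Jordan (1993); see also Gaunersdorfer and Hofbauer (1995). In Shapley's and Jordan's games, the equilibrium is already linearly unstable under small smoothing. Analyzing such cycles through linear return maps is a standard method (Krishna and Sjöström, 1998; Biggar and Papadimitriou, 2026). Our passage from continuous to discrete time is a scale-invariant version of the interpolation argument of Benaïm, Hofbauer and Sorin (2005).

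Global convergence is known for closely related dynamics in zero-sum games and zero-sum networks (Hofbauer and Hopkins, 2005; Ewerhart and Valkanova, 2020; Leonardos, Piliouras and Spendlove, 2021). Ghosh (2026) constructs strongly monotone concave games in which a locally attracting equilibrium coexists with an attracting best-response cycle. He also shows that this cannot happen in such games when the interactions are bilinear. Our games are finite and have bilinear interactions.

An everywhere stable Jacobian does not imply global convergence in general, as counterexamples to the Markus–Yamabe and Kalman conjectures show (Cima et al., 1997; Kuznetsov et al., 2018). Those conjectures confine the spectrum to a half-plane. Uniform stability confines it to a line under all preconditioners, so a different construction is needed. Finally, transient linear growth is known to produce polynomially small basins in models of fluid flow (Baggett and Trefethen, 1997). Theorem 2(b) uses this mechanism.

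## 2 Preliminaries

Consider an $N$-player normal-form game in which everyone has at least two actions. We write the strategy simplex of player $n$ in affine coordinates as $\Omega_n\subset\mathbb R^{d_n}$, where $d_n+1$ is the number of actions. Let $\Omega=\prod_n\Omega_n$ and $d=\sum_nd_n$. The utilities $f_n$ are affine in each player's strategy.

### 2.1 Uniform stability

Let $\mathbf g=(\nabla_1f_1,\dots,\nabla_Nf_N)$. The *game Jacobian* is $\mathbf J=D\mathbf g$, with blocks $J_{nm}$. In a polymatrix game it is constant. The *influence graph* has an edge $m\to n$ whenever $J_{nm}$ is not identically zero.

**Definition 1** (Uniform stability; So and Ma, 2025). A game is *uniformly stable* at $\mathbf x$ if $\operatorname{spec}(K\mathbf J(\mathbf x))\subset i\mathbb R$ for every symmetric positive-definite $K=\operatorname{diag}(K_1,\dots,K_N)$. An equilibrium is *locally uniformly stable* if this holds on a neighborhood of it.

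We borrow a limiting argument from their proof of Pareto optimality. Let $\Xi$ be a matrix each of whose columns is supported on the coordinates of one player. Then $\Xi\Xi^\top$ is a limit of matrices $K$ as above, and $\Xi\Xi^\top\mathbf J$ has the same nonzero eigenvalues as $\Xi^\top\mathbf J\Xi$. So uniform stability implies
$$\operatorname{spec}(\Xi^\top\mathbf J\,\Xi)\subset i\mathbb R,\qquad\text{and hence}\qquad\det(\Xi^\top\mathbf J\,\Xi)\ge0.\tag{1}$$

### 2.2 Learning dynamics

A *regularizer* is a continuous, strictly convex function $h_n:\Omega_n\to\mathbb R$. Write $h=\sum_nh_n$. For $\beta>0$ and $\eta\in(0,1)$, the incremental smoothed best-response dynamics are
$$\mathbf x(t+1)=(1-\eta)\mathbf x(t)+\eta\,\Phi^\beta(\mathbf x(t)),\qquad\Phi^\beta(\mathbf x)=\operatorname*{arg\,max}_{\mathbf b\in\Omega}\ \langle\mathbf b,\mathbf g(\mathbf x)\rangle-\beta h(\mathbf b).\tag{2}$$
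A *smoothed equilibrium* $\mathbf x^\beta$ is a fixed point of $\Phi^\beta$. Define the regret of a response $\mathbf b$ against a payoff vector $\mathbf y$ by
$$\operatorname{Reg}(\mathbf b,\mathbf y)=\max_{\mathbf b'\in\Omega}\langle\mathbf b'-\mathbf b,\mathbf y\rangle.$$
By the definition of $\Phi^\beta$,
$$\operatorname{Reg}(\Phi^\beta(\mathbf x),\mathbf g(\mathbf x))\le\beta\,(\max h-\min h).\tag{3}$$
In particular, every limit point of $\mathbf x^\beta$ as $\beta\to0$ is a Nash equilibrium. Theorem 1 uses nothing about the regularizers beyond (3).

## 3 A uniformly stable game with four players

The example consists of two coupled games of matching pennies.

**Definition 2** (The game $\mathcal G(\rho,\alpha)$). Fix $\alpha\ge4$ and $\rho\ge\alpha+1$. Let $x_1,x_2\in[-1,1]$ and $x_3,x_4\in[-1,\alpha]$. The endpoints of each interval are the pure actions, and the upper endpoint is the first action. The utilities are $f_n(\mathbf x)=x_n(\mathbf J\mathbf x)_n$, where
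$$\mathbf J=\begin{pmatrix}0&-I\\A&0\end{pmatrix},\qquad A=\frac12\begin{pmatrix}\rho+1&1-\rho\\1-\rho&\rho+1\end{pmatrix}.$$

The smallest instance, $\mathcal G(5,4)$, has utilities
$$f_1=-x_1x_3,\qquad f_2=-x_2x_4,\qquad f_3=x_3(3x_1-2x_2),\qquad f_4=x_4(3x_2-2x_1).$$

**Lemma 1.** *The game $\mathcal G(\rho,\alpha)$ is uniformly stable everywhere, and its only Nash equilibrium is $\mathbf 0$.*

*Proof.* The symmetric matrix $A$ has eigenvalues $1$ and $\rho$. Let $K=\operatorname{diag}(D_1,D_2)$, where $D_1,D_2$ are positive diagonal $2\times2$ matrices. Then
$$(K\mathbf J)^2=-\operatorname{diag}(D_1D_2A,\ D_2AD_1).$$
Both $D_1D_2A$ and $D_2AD_1$ are similar to the positive-definite matrix $(D_1D_2)^{1/2}A(D_1D_2)^{1/2}$. So $K\mathbf J$ has imaginary spectrum.

The origin is an equilibrium because $\mathbf g(\mathbf 0)=0$. Suppose an equilibrium has $x_{i+2}\ne0$ for some $i\in\{1,2\}$. Then $x_i=-\operatorname{sgn}x_{i+2}$. By diagonal dominance of $A$, the gradient of player $i+2$ has the sign of $x_i$. Hence so does $x_{i+2}$, a contradiction. Thus $x_3=x_4=0$. These strategies are interior, so $A(x_1,x_2)^\top=0$ and $\mathbf x=\mathbf 0$. ∎

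The equilibrium is even globally weakly Pareto optimal: if all four utilities were positive, then $(x_1,x_2)A(x_1,x_2)^\top$ would be negative.

## 4 Non-convergence under uniform stability

We first solve the continuous-time dynamics with exact best responses. We then show that their behavior survives smoothing and discretization.

### 4.1 The score flow

In continuous-time fictitious play, the cumulative payoff vector $\mathbf z=\tau\mathbf J\mathbf x(\tau)$ satisfies $\dot{\mathbf z}=\mathbf J\mathbf b$ almost everywhere, where $\mathbf b\in\Omega$ and $\operatorname{Reg}(\mathbf b,\mathbf z)=0$. We call a Lipschitz path with this property a *solution*. Learning fails if $\mathbf z$ grows linearly.

Write $\mathbf z=(v_1,v_2,u_1,u_2)$, call $(u_i,v_i)$ *pair $i$*, and let $j$ denote the other pair. Away from the coordinate hyperplanes,
$$\dot v_i=\begin{cases}1&u_i<0\\-\alpha&u_i>0,\end{cases}\qquad\qquad\dot u_i=\operatorname{sgn}(v_i)\cdot\begin{cases}1&v_1v_2>0\\\rho&v_1v_2<0.\end{cases}$$
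While $v_j<0$, pair $i$ moves independently of pair $j$. From $(-X,0)$ with $X>0$, it runs around the following *loop of size $X$*.

| Leg | Velocity of $(u_i,v_i)$ | Duration | Endpoint |
|---|---|---|---|
| 1 | $(\rho,1)$ | $X/\rho$ | $(0,X/\rho)$ |
| 2 | $(\rho,-\alpha)$ | $X/(\rho\alpha)$ | $(X/\alpha,0)$ |
| 3 | $(-1,-\alpha)$ | $X/\alpha$ | $(0,-X)$ |
| 4 | $(-1,1)$ | $X$ | $(-X,0)$ |

We call legs 1 and 2, where $v_i>0$, a *burst*. The coordinate $u_j$ falls at rate $\rho$ during a burst and at rate $1$ otherwise. Pair $i$ crosses the axes transversally, and $u_j$ is strictly decreasing. Hence the solution is unique as long as $v_j<0$ and pair $i$ is nonzero.

Define
$$a=\frac{1+1/\alpha}{\rho},\qquad k=a+\frac1\alpha,\qquad m=(\rho-1)a.$$
The burst lasts $aX$, the first three legs last $kX$, and the whole loop lasts $(1+k)X$. Each burst lowers $u_j$ by an extra $mX$. Our assumptions on $\rho$ and $\alpha$ give $k\le2/\alpha\le1/2$ and $1\le m<5/4$.

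### 4.2 An expanding cycle

If the two pairs take turns, each burst enlarges the other pair's loop. To make this precise, let $p=(X,Y,W)$ be a positive vector. The *launch of pair $i$ with data $p$* is the point
$$v_i=0,\qquad u_i=-X,\qquad u_j=-Y,\qquad v_j=-W.$$
Define the linear map
$$M(X,Y,W)=\big(mX+Y+W,\ \ W-kX,\ \ (1+k)X-W\big).$$

**Lemma 2** (Return map). *If $p$ and $Mp$ are positive, then the solution from the launch of pair $i$ with data $p$ reaches the launch of pair $j$ with data $Mp$ after time $W$.*

*Proof.* The coordinate $u_j$ stays negative, so $v_j$ reaches zero at time $W$. Positivity of $Mp$ means that $kX<W<(1+k)X$. At time $W$, pair $i$ has therefore completed one burst and has spent time $W-kX$ on leg 4. So $u_j=-(Y+W+mX)$, $u_i=-(W-kX)$, and $v_i=-X+(W-kX)$. ∎

Write $M^np=(X_n,Y_n,W_n)$ and $X_{-1}=Y_0+W_0$. Since $Y_{n+1}+W_{n+1}=X_n$,
$$X_{n+1}=mX_n+X_{n-1}.\tag{4}$$
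For $\mathcal G(5,4)$, this is the Fibonacci recurrence. Let $\lambda\in(1,2)$ solve $\lambda^2=m\lambda+1$. The eigenvalues of $M$ are $\lambda$, $-1/\lambda$ and $-1$. The leading eigenvector is
$$p^\circ=\Big(1,\ \frac{1-k\lambda}{\lambda(\lambda+1)},\ \frac{1+k}{\lambda+1}\Big),$$
which is positive because $k\lambda<1$. The corresponding left eigenvector is $(\lambda,1,1)$. So for positive $p$, the vectors $\lambda^{-n}M^np$ converge locally uniformly to a positive multiple of $p^\circ$. It follows that
$$\mathcal C=\{p:M^np>0\text{ for all }n\ge0\}$$
is an open cone containing $p^\circ$.

**Definition 3** (Escape cone). Let $U$ be the set of points from which every solution reaches, at some positive time, a launch with data in $\mathcal C$. Let $\mathbf z^\circ\in U$ be the launch of pair 1 with data $p^\circ$.

### 4.3 Robustness and size of the escape cone

Let $\ell(\mathbf z)=-(u_1+u_2)$, so that $\ell(\mathbf J\mathbf x)=-(x_1+x_2)$. The next result is proved in Appendix A. It allows a small external input $\mathbf e(t)$, which we need for Theorem 2(b).

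**Proposition 1** (Robust escape). *The set $U$ is an open cone. For every compact $\mathcal K\subset U$, there are $\delta\in(0,1/2]$ and $c>0$ with the following property. Let $r\in(0,1]$ and $\mathbf y(0)\in r\mathcal K$. Suppose that*
$$\mathbf y(t+1)=(1-\eta_t)\mathbf y(t)+\eta_t\big(\mathbf J\mathbf b(t)+\mathbf e(t)\big),\qquad\mathbf b(t)\in\Omega,$$
*where $\operatorname{Reg}(\mathbf b(t),\mathbf y(t))\le\delta r$, $\|\mathbf e(t)\|\le\delta$, $0<\eta_t\le\delta r$ and $\sum_t\eta_t=\infty$. Then*
$$\liminf_{t\to\infty}\ell(\mathbf y(t))\ge\max\{c,\ 2-315/\rho\}.$$

This already gives non-convergence from an open cone in $\mathcal G(5,4)$. For larger parameters, the cone fills most of the strategy space, as we prove in Appendix B.

**Lemma 3** (Volume). *In $\mathcal G(L^3,L^2)$, the fraction of $\mathbf x\in\Omega$ with $\mathbf J\mathbf x\in U$ tends to $1$ as $L\to\infty$.*

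*Proof of Theorem 1.* Take $\mathcal G(L^3,L^2)$ and $V=\mathbf J^{-1}U$. Choose $L$ so large that $V$ covers a $1-\varepsilon$ fraction of $\Omega$ and $315/\rho<\varepsilon$. Part (a) is Lemma 1.

Let $\bar{\mathbf x}$ be the point where a ray of $V$ leaves $\Omega$, and let $\mathbf x(0)=r\bar{\mathbf x}$. We apply Proposition 1 with $\mathcal K=\{\mathbf J\bar{\mathbf x}\}$, $\mathbf y=\mathbf J\mathbf x$ and $\mathbf e=0$. By (3), its hypotheses hold when $\beta$ and $\eta$ are at most a small multiple of $r$. The probabilities that players 1 and 2 give their first actions sum to $1-\ell(\mathbf y(t))/2$. This is eventually below $\varepsilon$, which proves (b) and (c). ∎

For standard regularizers, $\mathbf J\mathbf x^\beta=\beta\nabla h(\mathbf x^\beta)$ and $\mathbf x^\beta\to\mathbf 0$, so $\|\mathbf x^\beta\|=O(\beta)$. Part (c) therefore gives $r(\beta,\eta)=O(\beta)$ in this game whenever $\eta\le\beta$.

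## 5 The radius of the basin of attraction

To prove Theorem 2(b), we attach a chain of imitators to $\mathcal G(5,4)$. A logit imitator amplifies a small deviation of its predecessor by a factor of order $1/\beta$. The chain eventually returns to rest, but its transient pushes the four players into the escape cone, and they never return. The details are in Appendix C.

To prove Theorem 2(a), we must show that no game amplifies much more. A Jordan block of size $p$ costs a factor of about $\beta^p$ twice: once by amplifying the initial error, and once by amplifying the nonlinear terms that feed back into it. This gives the exponent $2d$.

In a polymatrix game, feedback occurs only within a strongly connected component of the influence graph. There, uniform stability limits Jordan blocks to half the dimension of the component. For nonzero eigenvalues this follows from complex conjugation. The next lemma handles the eigenvalue zero.

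**Lemma 4** (Feedback shortens Jordan blocks). *Let $\mathbf J\in\mathbb R^{D\times D}$ be uniformly stable, with a strongly connected influence graph on at least two players. The algebraic multiplicity $\nu\ge0$ of zero as an eigenvalue of $K\mathbf J$ is the same for all positive-definite block-diagonal $K$. The resolvent $(sI-K\mathbf J)^{-1}$ has a pole of order at most $\lfloor D/2\rfloor$ at $s=0$.*

Lemma 4 and Theorem 2(a) are proved in Appendix D.

## 6 Games with at most three players

The number of players in Theorem 1 cannot be reduced, even with more actions. The following is proved in Appendix E.

**Proposition 2.** *Suppose that a game with at most three players has a unique Nash equilibrium, which is fully mixed and locally uniformly stable. For strongly convex regularizers, there is $c>0$ such that whenever $\eta\le c\beta^2$, the dynamics (2) converge to $\mathbf x^\beta$ from every initial strategy.*

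## 7 Discussion

Uniform stability guarantees that a smoothed equilibrium survives sufficiently small shocks. It does not guarantee that nearly rational players will reach it, and the tolerable shock can be as small as $\beta^{d-5}$. Our examples leave three questions open.

**Open Question 1.** *What is the worst exponent of $r(\beta,\eta)$ for a fixed polymatrix game with a unique, fully mixed, uniformly stable equilibrium?* Our examples with a unique equilibrium give only $r=O(\beta)$ for a fixed game.

**Open Question 2.** *Is there a single game as in Theorem 1(a) in which learning fails from almost every initial strategy?* Our game depends on $\varepsilon$, and its equilibrium approaches the boundary as $\varepsilon\to0$.

**Open Question 3.** *In games that are uniformly stable everywhere, what rate can be achieved by starting with large $\beta$ and decreasing it slowly?* Our negative results assume that the smoothing is small from the start.

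## A Proof of Proposition 1

A *$\delta$-solution* is a Lipschitz path with $\dot{\mathbf z}=\mathbf J\mathbf b+\mathbf e$, where $\mathbf b$ and $\mathbf e$ are measurable and, almost everywhere, $\mathbf b\in\Omega$, $\operatorname{Reg}(\mathbf b,\mathbf z)\le\delta$ and $\|\mathbf e\|\le\delta$.

**Lemma A.1.** *Let $\mathbf z_n$ be a $(1/n)$-solution on $[0,n]$, with $\mathbf z_n(0)$ bounded. Then a subsequence converges locally uniformly to a solution on $[0,\infty)$.*

*Proof.* The paths are uniformly Lipschitz. Pass to a subsequence along which $\mathbf z_n\to\mathbf z$ uniformly and $\mathbf b_n\to\mathbf b$ weakly in $L^2$, on every bounded interval. Then $\mathbf b\in\Omega$ and $\dot{\mathbf z}=\mathbf J\mathbf b$. The regret is nonnegative, affine in its first argument, and Lipschitz in its second. So $\int\operatorname{Reg}(\mathbf b,\mathbf z)=\lim_n\int\operatorname{Reg}(\mathbf b_n,\mathbf z_n)=0$ on every bounded interval. ∎

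**The set $U$ is an open cone.** It is a cone because the rescaling $r\mathbf z(\cdot/r)$ of a solution is a solution. Suppose that points outside $U$ converge to a point of $U$. From each, choose a solution that never reaches a launch with data in $\mathcal C$ at a positive time. A subsequence converges to a solution that does reach such a launch, say of pair $i$.

Near that launch, $u_i,u_j,v_j$ are negative and $\dot v_i=1$. So the approximating solutions eventually cross $v_i=0$ at nearby points. Since $\mathcal C$ is open, this is a contradiction.

**Growth near $\mathbf z^\circ$.** The data $p^\circ$ satisfy $Y+W=1/\lambda<X=1$. Near $\mathbf z^\circ$, the flow crosses $v_1=0$ transversally. We can therefore fix a closed ball $B\subset U$ centered at $\mathbf z^\circ$ with two properties. First, $1<\ell<2$ on $B$. Second, each point of $B$ lies just before, at, or just after a launch whose data belong to $\mathcal C$ and satisfy $Y_0+W_0<X_0$.

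Along a solution from $B$, the function $\ell$ is constant during bursts and grows at rate $2$ otherwise. By (4), we have $X_{n+1}\le3X_n$ and $X_n\le X_{n+2}-X_{n+1}$. If the most recent launch at time $\sigma$ has index $n$, the time spent in bursts so far is at most
$$a\sum_{j=0}^nX_j\le aX_{n+2}\le9aX_n\le9a\,\ell(\mathbf z(\sigma))<18a(1+\sigma).$$
Let $\theta=45/\rho\ge36a$. Every solution from $B$ thus satisfies, for all $\sigma\ge0$,
$$\ell(\mathbf z(\sigma))>1\qquad\text{and}\qquad\ell(\mathbf z(\sigma))-\ell(\mathbf z(0))>2\sigma-\theta(1+\sigma).\tag{5}$$

From now on, enlarge $\mathcal K$ so that it contains $B$.

**Lemma A.2.** *There is $T\ge1$ such that every $(1/T)$-solution on $[0,T]$ starting in $\mathcal K$ has $\mathbf z(\sigma^*)\in\Lambda B$ for some $\sigma^*\in(0,T]$ and $\Lambda\ge2$. If it starts in $B$, then $\sigma^*$ can be chosen so that (5) also holds on $[0,\sigma^*]$.*

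*Proof.* Otherwise, take a counterexample for each integer $T$. Pass to a subsequence in which all or none start in $B$, and which converges to a solution from $\mathcal K$.

The limit passes through launches that alternate between the pairs, with data $X_n(p^\circ+o(1))$ and $X_n\to\infty$. At some time $\sigma^*>0$, it is therefore in the interior of $\Lambda B$ for some $\Lambda\ge2$. If it starts in $B$, it satisfies (5). These conditions are open under uniform convergence on $[0,\sigma^*]$, a contradiction. ∎

**Interpolation.** Let $\tau_t=\prod_{s<t}(1-\eta_s)^{-1}$, so that $\tau_0=1$ and $\tau_t\to\infty$. Set $\mathbf z(\tau_t)=\tau_t\mathbf y(t)$ and interpolate linearly. Since $\tau_{t+1}-\tau_t=\eta_t\tau_{t+1}$, we have $\dot{\mathbf z}=\mathbf J\mathbf b(t)+\mathbf e(t)$ on $(\tau_t,\tau_{t+1})$.

On this interval, $\tau-\tau_t\le\eta_t\tau$. The regret is homogeneous and Lipschitz in its second argument, and $\mathbf z$ has bounded speed. So, for a constant $C$ depending only on the game,
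$$\operatorname{Reg}(\mathbf b(t),\mathbf z(\tau))\le C\delta r\tau.\tag{6}$$
Choose $\delta\le1/(2T)$ with $C\delta(1+2T)\le1/T$.

**Iteration across scales.** We construct times $s_n$ and scales $r_n\ge r$ such that
$$\mathbf z(s_n)\in r_n\mathcal K\qquad\text{and}\qquad s_n\le1+Tr_n.$$
Start with $s_0=1$ and $r_0=r$. Given $s_n$ and $r_n$, consider the path $\sigma\mapsto\mathbf z(s_n+r_n\sigma)/r_n$ on $[0,T]$. By (6), its regret is at most
$$\frac{C\delta r(1+2Tr_n)}{r_n}\le C\delta(1+2T)\le\frac1T.$$
Apply Lemma A.2, and set $s_{n+1}=s_n+r_n\sigma^*$ and $r_{n+1}=\Lambda r_n$. Then $\mathbf z(s_{n+1})\in r_{n+1}B$ and $s_{n+1}\le1+2Tr_n\le1+Tr_{n+1}$. Since $r_n\to\infty$ and $\mathbf z$ has bounded speed, $s_n\to\infty$.

Now let $n\ge1$ and $\tau\in[s_n,s_{n+1}]$. The first inequality of (5) gives
$$\frac{\ell(\mathbf z(\tau))}{\tau}>\frac{r_n}{1+2Tr_n}\longrightarrow\frac1{2T}=:c.$$
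It also gives $r_n<\ell(\mathbf z(\tau))\le3\tau+O(1)$, because $\ell(\mathbf J\mathbf b+\mathbf e)\le3$. Summing the second inequality of (5) over the stages, and using $\sum_{j\le n}r_j\le2r_n$,
$$\ell(\mathbf z(\tau))\ge2\tau-\theta(2r_n+\tau)-O(1)\ge(2-7\theta)\tau-O(1).$$
Since $\mathbf y(t)=\mathbf z(\tau_t)/\tau_t$ and $7\theta=315/\rho$, the proposition follows. ∎

## B Proof of Lemma 3

**Lemma B.1.** *If $k\le1/27$, then $\mathcal C$ contains every positive $(X,Y,W)$ with $W>9kX$ and $Y+W\le X/2$.*

*Proof.* By (4), we have $0<X_n<X_{n+1}\le3X_n$ for $n\ge0$. Since $Y_{n+1}=W_n-kX_n$, it suffices to show that $W_n>kX_n$ for all $n$. This holds for $n=0$, and $W_1>X_0/2>kX_1$. The definition of $M$ gives
$$W_{n+2}=W_n+(1+k)(X_{n+1}-X_n)\ge W_n+X_{n-1}.$$
Hence $W_2>9kX_0\ge kX_2$. For $n\ge1$, induction gives $W_{n+2}>X_{n-1}\ge X_{n+2}/27\ge kX_{n+2}$. ∎

Let $\alpha=L^2$ and $\rho=L^3$, and draw $\mathbf x$ uniformly from $\Omega$. Put $\mu=(x_1+x_2)/2$ and $\gamma=(x_1-x_2)/2$, so that
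$$\mathbf J\mathbf x=(-x_3,\ -x_4,\ \mu+\rho\gamma,\ \mu-\rho\gamma).$$
By the symmetry between the pairs, we may condition on $\gamma>0$. Fix a small $\kappa>0$ and assume that
$$\gamma\ge\kappa,\qquad x_3>0,\qquad x_4\ge\kappa\alpha.$$
This discards probability at most $3\kappa+o(1)$. All estimates below are uniform over these $\mathbf x$, for fixed $\kappa$ and large $L$.

**The trajectory.** Initially $v_1,v_2,u_2<0<u_1$. The coordinate $v_2$ reaches zero at time $x_4$, and pair 2 begins a loop of size
$$E=\rho\gamma-\mu+x_4=(1+o(1))\gamma L^3,\qquad\kappa L^3\le E\le2L^3.$$
At that moment, $u_1=\rho\gamma+\mu-x_4\in(0,E)$. The burst lasts longer than $E/\rho$, so $u_1$ crosses zero during it, at time
$$t_1=x_4+(\rho\gamma+\mu-x_4)/\rho\in[x_4,\ x_4+1].$$
Then $v_1(t_1)=-x_3-\alpha t_1$. Afterwards, $u_1$ keeps falling, and $v_1$ rises at unit speed until it reaches zero at time
$$t_2=x_3+(1+\alpha)t_1\le(1+o(1))L^4.$$
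Throughout $[x_4,t_2]$, pair 2 repeats its loop of size $E$. It bursts at most $1+t_2/E$ times. So $X=-u_1(t_2)$ satisfies
$$\kappa L^4\le t_2-t_1\le X\le t_2+mE(1+t_2/E)\le4L^4.$$

**The launch.** Let $\vartheta$ be the fractional part of
$$\Theta=\frac{t_2-x_4}{(1+k)E}.$$
Suppose that $\vartheta\in[\kappa,1-\kappa]$. At time $t_2$, the time left in the current loop of pair 2 is $W=(1-\vartheta)(1+k)E<E$. So pair 2 is on leg 4, and the solution is at a launch of pair 1 with data $(X,E-W,W)$. For large $L$,
$$W\ge\kappa^2L^3>72L^2\ge9kX\qquad\text{and}\qquad E\le X/2.$$
Lemma B.1 then gives $\mathbf J\mathbf x\in U$.

**The phase.** Fix $x_1,x_2,x_3$. We have $\partial t_2/\partial x_4=(1+\alpha)(1-1/\rho)$ and $\partial E/\partial x_4=1$. Since $t_2=o(\alpha E)$,
$$\frac{\partial\Theta}{\partial x_4}=\frac{1+o(1)}{\gamma L}.$$
As $x_4$ ranges over $[\kappa\alpha,\alpha]$, the value $\Theta$ thus crosses at least $(1-\kappa-o(1))L$ unit intervals at asymptotically constant speed. Hence $\vartheta\notin[\kappa,1-\kappa]$ with probability $2\kappa+o(1)$.

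In total, we discarded probability at most $5\kappa+o(1)$, and $\kappa$ was arbitrary. ∎

## C Proof of Theorem 2(b)

Let $q=d-5$. In this appendix, $\mathbf J$, $\Omega$, $U$ and $\mathbf z^\circ$ refer to $\mathcal G(5,4)$.

**The game.** Add $q+1$ players with strategies $\xi_0,\dots,\xi_q\in[-1,1]$. The player choosing $\xi_0$ has utility zero. For $j\ge1$, the player choosing $\xi_j$ has utility $\xi_j\xi_{j-1}$. The original four players now have utilities $x_ny_n$, where
$$\mathbf y=\mathbf J\mathbf x+\Gamma\xi_q\mathbf z^\circ.$$
The constant $\Gamma>0$, chosen below, depends only on $q$.

The game is polymatrix. Its Jacobian is block triangular, with diagonal blocks $0,\dots,0,\mathbf J$, so it is uniformly stable everywhere. Every value of $\xi_0$ occurs in some Nash equilibrium.

With entropy regularizers, the chain evolves by
$$\xi_0(t+1)=(1-\eta)\xi_0(t),\qquad\xi_j(t+1)=(1-\eta)\xi_j(t)+\eta\tanh\big(\xi_{j-1}(t)/\beta\big).$$
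At a smoothed equilibrium, all $\xi_j$ vanish and $\mathbf x$ is a smoothed equilibrium of $\mathcal G(5,4)$. By Lemma 1, the smoothed equilibria converge to the origin, which is a fully mixed Nash equilibrium.

**The transient.** Let $\beta\le1$. Start at a smoothed equilibrium, changing only $\xi_0(0)$ to $\beta^q$. The binomial probabilities $\pi_j(t)=\binom tj\eta^j(1-\eta)^{t-j}$ satisfy $\pi_j(t+1)=(1-\eta)\pi_j(t)+\eta\pi_{j-1}(t)$. Since $s/2\le\tanh s\le s$ on $[0,1]$, induction on $j$ gives
$$2^{-j}\beta^{q-j}\pi_j(t)\le\xi_j(t)\le\beta^{q-j}\pi_j(t)\qquad(0\le j\le q).\tag{7}$$
Let $\psi(t)=\tanh(\xi_{q-1}(t)/\beta)$. For $t\ge q$,
$$0\le\psi(t)\le\pi_{q-1}(t)\le\frac{q\,\pi_q(t)}{(t-q+1)\eta}\le\frac{2^qq}{(t-q+1)\eta}\,\xi_q(t).\tag{8}$$

**The constants.** Since $U$ is an open cone containing $\mathbf z^\circ$, there is $R>0$ such that
$$\mathcal K=\{\mathbf J\mathbf x+\varphi\mathbf z^\circ:\mathbf x\in\Omega,\ R\le\varphi\le5R\}\subset U.$$
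Take $\delta$ and $c$ from Proposition 1, and set
$$\gamma=\min\Big\{\frac12,\ \frac{\delta}{8R\|\mathbf z^\circ\|}\Big\},\qquad T_0=\frac{2^qq}{\gamma},\qquad t_0=q+\lceil T_0/\eta\rceil.$$
As $\eta\to0$, we have $\pi_q(t_0)\to e^{-T_0}T_0^q/q!>0$. By (7), we can fix $\Gamma$ so that $\Gamma\xi_q(t_0)\ge4R$ for all $\beta\le1$ and all small $\eta$.

**Escape.** For $t\ge t_0$, (8) gives $0\le\psi(t)\le\gamma\xi_q(t)$. So in each round, $\xi_q$ is multiplied by a factor in $[1-\eta,1-\eta/2]$. For $\eta\le1/2$, there is therefore a time $t_1\ge t_0$ with $\Gamma\xi_q(t_1)\in[2R,4R]$. In particular, $\mathbf y(t_1)\in\mathcal K$.

Let $\mathbf b(t)$ be the smoothed response of the four original players. Then
$$\mathbf y(t+1)=(1-\eta)\mathbf y(t)+\eta\big(\mathbf J\mathbf b(t)+\mathbf e(t)\big),\qquad\mathbf e(t)=\Gamma\psi(t)\mathbf z^\circ.$$
For $t\ge t_1$, we have $\|\mathbf e(t)\|\le4R\gamma\|\mathbf z^\circ\|\le\delta/2$. Also $\operatorname{Reg}(\mathbf b(t),\mathbf y(t))\le4\beta\log2$. For small $\beta$ and $\eta$, Proposition 1 applies from time $t_1$ with $r=1$. Since $\xi_q(t)\to0$,
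$$\limsup_{t\to\infty}\big(x_1(t)+x_2(t)\big)\le-c.$$
The constant $c$ does not depend on $\beta$, and the smoothed equilibria tend to the origin. So for small $\beta$, this trajectory does not converge to the smoothed equilibrium, although it starts at distance $\beta^{d-5}$ from it. ∎

**Remark C.1** (Making the equilibrium unique). Let $d$ be even, and fix small $\beta$ and $\eta$. For each $j<q$, add $-\kappa\xi_j\xi_{j+1}$ to the utility of the player choosing $\xi_j$, where $\kappa>0$. After weighting these players by $\kappa^j$, the Jacobian of the chain is skew-symmetric. It is tridiagonal of even order with nonzero off-diagonal entries, hence invertible. The full game remains uniformly stable.

At any equilibrium, each chain player has nonnegative utility, and positive utility if their gradient is nonzero. The weighted utilities sum to zero. So all these gradients vanish, $\xi=0$, and the origin is the only equilibrium.

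At $\kappa=0$, the orbit of the chain converges to the fixed point $0$, whose linearization has spectral radius $1-\eta<1$. For small $\kappa$, the perturbed orbit therefore stays uniformly close to it for all time and also converges to $0$. The bounds on $\Gamma\xi_q(t_1)$ and $\mathbf e(t)$ have slack, so again $r(\beta,\eta)\le\beta^{d-5}$.

## D Proof of Theorem 2(a)

*Proof of Lemma 4.* Write $K=\Xi\Xi^\top$ with $\Xi$ as in (1). Let $c_p(K)$ be the $p$th elementary symmetric function of the eigenvalues of $K\mathbf J$. It equals the sum of the principal $p\times p$ minors of $\Xi^\top\mathbf J\Xi$, each of which is nonnegative by (1).

Appending columns to $\Xi$ adds nonnegative terms. So $c_p$ is monotone in the semidefinite order on block-diagonal matrices. It is also homogeneous. Hence, if it vanishes at one positive-definite $K$, it vanishes at all of them. This shows that $\nu$ is constant.

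If $\nu\le D/2$, the bound on the pole is immediate. Otherwise $\nu\ge2$, and we must show that $\operatorname{adj}(sI-K\mathbf J)$ is divisible by $s^{\nu-\lfloor D/2\rfloor}$. This condition is closed in $K$. So it suffices to check it for the similar matrix $G=\Xi^\top\mathbf J\Xi$, for a dense set of invertible block-diagonal $\Xi$.

For generic $\Xi$, every nonzero block of $G$ has only nonzero entries, so $G$ is irreducible. Let $i\ne j$, and let $p$ be the least length of a path contributing to the $(i,j)$ entry of a power of $G$. A shortest path is determined by its vertex set. So, when the columns of $\Xi$ are rescaled, distinct shortest paths contribute distinct monomials in the scaling factors to $(G^p)_{ij}$. After a generic rescaling, this entry is nonzero. We may therefore assume that every entry of $P(s)=\operatorname{adj}(sI-G)$ is a nonzero polynomial.

Let $\chi$ be the characteristic polynomial of $G$, and let $\chi_{ij}$ be that of $G$ with rows and columns $i,j$ deleted. The principal minors of $G$ of any order above $D-\nu$ are nonnegative and sum to zero, so they all vanish. Hence $s^\nu\mid\chi$, $s^{\nu-1}\mid P_{ii}$ and $s^{\nu-2}\mid\chi_{ij}$. The Desnanot–Jacobi identity
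$$P_{ij}P_{ji}=P_{ii}P_{jj}-\chi\,\chi_{ij}$$
now gives $s^{2\nu-2}\mid P_{ij}P_{ji}$. Since $P_{ji}$ is nonzero and has degree at most $D-2$, we get $s^{2\nu-D}\mid P_{ij}$. Both $2\nu-D$ and $\nu-1$ are at least $\nu-\lfloor D/2\rfloor$, as required. ∎

We now prove Theorem 2(a). Throughout, $\beta$ is small, and $C$ denotes constants independent of $\beta$, $\eta$ and $t$.

**Grouping the players.** For a general game, put all players in one group and set $p_1=d$. For a polymatrix game, let the groups $l=1,\dots,L$ be the strongly connected components of the influence graph. Order them so that no group is influenced by a later one. If group $l$ has dimension $D_l$, set $p_l=1$ when it is a single player and $p_l=\lfloor D_l/2\rfloor$ otherwise.

Let $p^*=\max_lp_l$. We will show that
$$r(\beta,\eta)\ge c\,\beta^{\,p^*+\sum_lp_l}.\tag{9}$$
For a general game, this exponent is $2d$. For a polymatrix game it is at most $d+1$, since $p_l\le D_l$ and $2p_l\le D_l+1$ for every $l$.

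**Linearization.** For standard regularizers, $\Phi^\beta(\mathbf x)=(\nabla h)^{-1}(\mathbf g(\mathbf x)/\beta)$, where $(\nabla h)^{-1}$ is smooth on $\mathbb R^d$. The vectors $\mathbf g(\mathbf x^\beta)/\beta=\nabla h(\mathbf x^\beta)$ are bounded. So within distance $\beta$ of $\mathbf x^\beta$, the first and second derivatives of $\Phi^\beta$ are $O(\beta^{-1})$ and $O(\beta^{-2})$.

The matrices $K_\beta=\nabla^2h(\mathbf x^\beta)^{-1}$ lie in a compact set of positive-definite matrices. Let $G_l$ be the diagonal block of $K_\beta\mathbf J(\mathbf x^\beta)$ for group $l$. It is bounded and has imaginary spectrum. Put $B_l=(1-\eta)I+(\eta/\beta)G_l$ and $e=\mathbf x-\mathbf x^\beta$. While $\|e(t)\|\le\beta$,
$$\|e_l(t+1)-B_le_l(t)\|\le C\eta\Big(\beta^{-2}\|e_l(t)\|^2+\beta^{-1}\max_{j<l}\|e_j(t)\|\Big).\tag{10}$$
Here the last term bounds the effect of setting the errors of earlier groups to zero, and the first is the Taylor remainder.

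**Transient growth.** We claim that $\|(sI-G_l)^{-1}\|\le C\beta^{-p_l}$ when $s$ is at distance $\beta/4$ from the spectrum of $G_l$. For a general game, this is Cramer's rule. For a single player, $G_l=0$.

In the remaining case, Lemma 4 writes the resolvent as a matrix polynomial with bounded coefficients, divided by $s^{p_l}Q(s)$. Here $Q$ is monic and its roots are the nonzero eigenvalues of $G_l$. Since $\nu$ is constant, compactness bounds $|Q(0)|$ away from zero. The roots of $Q$ are bounded, so they too are bounded away from zero. The roots of $s^{p_l}Q(s)$ thus form three uniformly separated sets: at zero, on the positive imaginary axis, and on the negative imaginary axis. Each set has at most $p_l$ roots, counted with multiplicity. This proves the claim.

Such an $s$ has the form $i\omega+\zeta$ with $|\omega|\le C$ and $|\zeta|=\beta/4$. For $\eta\le c\beta^2$ with $c$ small,
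$$|1-\eta+\eta s/\beta|\le1-\eta+\eta^2\omega^2/\beta^2+\eta/4\le1-\eta/2.$$
Apply Cauchy's integral formula on the boundary of the $\beta/4$-neighborhood of the spectrum, which has length $O(\beta)$. This gives
$$\|B_l^t\|\le C\beta^{1-p_l}(1-\eta/2)^t.$$

**Contraction.** Define the norm $|w|_l=\sup_{t\ge0}(1-\eta/2)^{-t}\|B_l^tw\|$. It satisfies
$$\|w\|\le|w|_l\le C\beta^{1-p_l}\|w\|\qquad\text{and}\qquad|B_lw|_l\le(1-\eta/2)|w|_l.$$
By (10), there is a constant $C_1$ with
$$|e_l(t+1)|_l\le(1-\eta/2)|e_l(t)|_l+C_1\eta\Big(\beta^{-1-p_l}|e_l(t)|_l^2+\beta^{-p_l}\max_{j<l}|e_j(t)|_j\Big).$$
Let $\kappa=\min\{1/L,\,1/(8C_1)\}$ and
$$R_l=\kappa^{L-l+1}\beta^{\,1+p^*+\sum_{j>l}p_j}.$$
Then $\sum_lR_l\le\beta$, $\beta^{-1-p_l}R_l\le\kappa$, and $\beta^{-p_l}R_j\le\kappa R_l$ for $j<l$.

Suppose that $|e_l(t)|_l\le\gamma R_l$ for all $l$, where $\gamma\le1$. The preceding inequalities give $|e_l(t+1)|_l\le(1-\eta/4)\gamma R_l$ for all $l$. The hypothesis holds at $t=0$ with $\gamma=1$ whenever $\|e(0)\|\le c\beta^{p^*+\sum_lp_l}$ and $c$ is small. Then $e(t)\to0$, which proves (9). ∎

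## E Proof of Proposition 2

Place the equilibrium at the origin. We first find weights $w_n>0$ and a skew-symmetric matrix $S$ such that
$$(w_ng_n(\mathbf x))_n=S\mathbf x.\tag{11}$$

**The influence graph.** Every player has an incoming edge. Otherwise that player is always indifferent, and each of their strategies extends to an equilibrium. Every player also has an outgoing edge. Otherwise that player can move alone while all gradients remain zero. Either conclusion contradicts uniqueness.

**Pairs of players.** For vectors $\xi_n\in\mathbb R^{d_n}$, write $a_{nm}=\xi_n^\top J_{nm}(\mathbf x)\xi_m$. For $\mathbf x$ near the origin, (1) gives $a_{nm}a_{mn}\le0$.

Two linear forms with nonpositive product are linearly dependent. Hence, where $a_{nm}\ne0$, the ratio $a_{mn}/a_{nm}$ is unchanged by varying only $\xi_n$, or only $\xi_m$. Any two vectors $\xi_n$ with $\xi_n^\top J_{nm}\ne0$ admit a common $\xi_m$ with $a_{nm}\ne0$, so the ratio is constant. Thus, wherever $J_{nm}(\mathbf x)\ne0$,
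$$J_{mn}(\mathbf x)^\top=-\lambda_{nm}(\mathbf x)J_{nm}(\mathbf x),\qquad\lambda_{nm}(\mathbf x)\ge0.\tag{12}$$
For two players, both blocks are constant and nonzero, and (11) follows.

For three players, the matrix $(a_{nm})$ has odd order and imaginary spectrum. So its determinant vanishes:
$$a_{12}a_{23}a_{31}+a_{21}a_{32}a_{13}=0.\tag{13}$$
This is a polynomial identity, so the influence graph contains either both directed triangles or neither.

**Case 1: both triangles.** Choose a small open product set near the origin on which all six blocks are nonzero. There, (12) and (13) give $\lambda_{12}(x_3)\lambda_{23}(x_1)\lambda_{31}(x_2)=1$. The factors depend on separate variables, so each is a positive constant.

Choose weights with $w_1=\lambda_{12}w_2$ and $w_2=\lambda_{23}w_3$. The weighted Jacobian is skew-symmetric on this open set, hence everywhere. Its derivative is a tensor that is symmetric in one pair of indices and antisymmetric in another, so it vanishes. This gives (11).

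**Case 2: neither triangle.** The graph has a cycle, which must have length two. The remaining player's incoming and outgoing edges must all involve the same vertex of this cycle, since otherwise they would complete a triangle. After relabeling, the graph is $1\leftrightarrow2\leftrightarrow3$.

Thus $g_1=Px_2$ and $g_3=Qx_2$ for nonzero constant matrices $P$ and $Q$. By (12),
$$J_{21}=-\lambda(x_3)P^\top,\qquad J_{23}=-\mu(x_1)Q^\top.$$
The functions $\lambda$ and $\mu$ are affine, not identically zero, and nonnegative near zero. So they are positive at zero. Equality of the mixed partial derivatives of $g_2$ gives, for their linear parts $\lambda'$ and $\mu'$,
$$\lambda'(\xi_3)P^\top\xi_1=\mu'(\xi_1)Q^\top\xi_3\qquad\text{for all }\xi_1,\xi_3.$$
If one linear part vanishes, both do, and (11) holds with weights $(\lambda,1,\mu)$.

Otherwise, $P^\top$ and $Q^\top$ have the same one-dimensional range, and $g_2$ takes values in it. On $\{x_2=0\}$, the condition $\mathbf g=0$ is then one scalar equation in at least two variables, with nonzero derivative at the origin. Its solutions are a continuum of equilibria, a contradiction.

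**Convergence.** We use the Lyapunov function of Hofbauer and Hopkins (2005) in discrete time. Multiplying $f_n$ and $h_n$ by $w_n$ does not change the dynamics. So assume that $\mathbf g(\mathbf x)=S\mathbf x$ and that $h$ is $\sigma$-strongly convex. Define
$$\Psi(\mathbf y)=\max_{\mathbf b\in\Omega}\ \langle\mathbf b,\mathbf y\rangle-\beta h(\mathbf b),\qquad\mathcal V(\mathbf x)=\Psi(S\mathbf x)+\beta h(\mathbf x).$$
Let $\mathbf b=\Phi^\beta(\mathbf x)=\nabla\Psi(S\mathbf x)$. Since $\langle\mathbf x,S\mathbf x\rangle=0$, strong convexity gives $\mathcal V(\mathbf x)\ge\beta\sigma\|\mathbf b-\mathbf x\|^2/2$. Also $\mathcal V(\mathbf x^\beta)=0$.

The gradient of $\Psi$ is $1/(\beta\sigma)$-Lipschitz, $h$ is convex, and $\langle\mathbf b,S\mathbf b\rangle=0$. Therefore
$$\mathcal V\big(\mathbf x+\eta(\mathbf b-\mathbf x)\big)\le(1-\eta)\mathcal V(\mathbf x)+\frac{\eta^2\|S\|^2\|\mathbf b-\mathbf x\|^2}{2\beta\sigma}\le\Big(1-\eta+\frac{\eta^2\|S\|^2}{\beta^2\sigma^2}\Big)\mathcal V(\mathbf x).$$
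If $\eta\le\beta^2\sigma^2/(2\|S\|^2)$, the last factor is at most $1-\eta/2$. Since $\mathcal V$ is strongly convex with minimum $0$ at $\mathbf x^\beta$, every trajectory converges to $\mathbf x^\beta$. ∎
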